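# ON THE OPTIMAL ACCURACY OF REGULARIZATION UNDER THE PROJECTED SOURCE CONDITION: A CLASSIFICATION OF CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the order of the best worst-case accuracy for constrained least-squares problems in an infinite-dimensional Hilbert space under the projected source condition of order $p\ge1$. The worst case is taken over operators and residuals of norm at most one and over a sufficiently large ball of sources. For every closed convex set not contained in a line, this order is $\delta^{q/(q+1)}+\eta^{q/(q+2)}$, where $\delta$ and $\eta$ are the errors in the data and in the operator. Here $q=p$ for the whole space and for balls centered at the origin, and $q=1$ for all other sets. The same holds for every strongly convex stabilizer with Lipschitz gradient, with its sublevel sets in place of the balls. For the remaining infinite-dimensional sets, the exponent $1/2$ of $\delta$ cannot be improved even for certain fixed, exactly known compact operators, whose singular values may be prescribed. This last result extends to strongly convex total variation, entropy and Sobolev stabilizers.

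*2020 Mathematics Subject Classification:* Primary 47A52; Secondary 65J20, 52A07.

*Key words and phrases:* ill-posed problems, convex constraints, source conditions, optimal accuracy, saturation.

## 1. Introduction

Let $H$ and $F$ be real, separable, infinite-dimensional Hilbert spaces, $A:H\to F$ a bounded linear operator, and $U\subseteq H$ a nonempty closed convex set. Our subject is the problem

$$J(u)=\tfrac12\|Au-f\|^2\to\inf,\qquad u\in U. \tag{1.1}$$

Its normal solution $u_*$, the solution of least norm, has to be recovered from $A_\eta$ and $f_\delta$ with

$$\|A-A_\eta\|\le\eta,\qquad \|f-f_\delta\|\le\delta. \tag{1.2}$$

Write $|A|=(A^*A)^{1/2}$. For $U=H$, the classical theory [4, 13] rests on the power source condition

$$u_*=|A|^ph. \tag{1.3}$$

Methods of high qualification turn it into the accuracy $\delta^{p/(p+1)}$, however large $p$ is. The natural counterpart of (1.3) for a constrained problem is the projected source condition

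$$u_*=\Pi_U(|A|^ph), \tag{1.4}$$

where $\Pi_U$ is the metric projection; see [2, 7, 9, 10]. For $p=1$ it gives the accuracy $\sqrt\delta$ for the Tikhonov method. Neubauer [10] obtained faster rates for sets with smooth boundary under further conditions.

Jaćimović, Krnić and Obradović [7] constructed methods of arbitrary qualification for (1.1). Under (1.3), their estimates yield the accuracy $\delta^{p/(p+1)}+\eta^{p/(p+2)}$. Under (1.4) they treated the Tikhonov method, for which their estimates yield $\delta^{1/2}+\eta^{1/3}$ for all $p\ge1$. They remarked that they knew of no method of higher qualification for which (1.4) could replace (1.3).

A parallel question arises for nonquadratic stabilizers, where one assumes that a subgradient at $u_*$ lies in the range of $|A|^p$. The case $p=1$ is due to Burger and Osher [1]. Orders up to $p=2$ were treated by Resmerita [11] and Grasmair [5], under smoothness assumptions on the stabilizer. Sprung and Hohage [12] used variational source conditions, and reached every order for quadratic stabilizers and the third order for general ones. These upper bounds leave open whether the restrictions come from the methods or from the problem.

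Our aim is to decide the question of [7] for each constraint set and for all methods at once. The results are as follows.

1. Suppose that $U$ is not contained in a line. Take the worst case over $\|A\|\le1$, $\|Au_*-f\|\le1$ and $\|h\|\le\rho$, with $\rho$ large. The optimal accuracy under (1.4) is of order $\delta^{p/(p+1)}+\eta^{p/(p+2)}$ if $U$ is $H$ or a ball centered at the origin. It is of order $\delta^{1/2}+\eta^{1/3}$ for every other $U$, including a ball with any other center (Theorem 3.2).

2. The same alternative holds when $\frac12\|u\|^2$ is replaced by any strongly convex functional with Lipschitz gradient. The exceptional sets are then its sublevel sets. For the upper bound we extend the methods of [7] to such functionals, with no limit on the order (Theorem 3.1).

3. For a nonexceptional set of infinite dimension, the obstruction occurs for single, exactly known operators. They approximate any given compact injective operator and have the same singular values (Theorem 3.3, Corollary 3.1). This also holds for several nonsmooth stabilizers. For pointwise bounds in $L^2$ such operators are typical in the sense of Baire, and every method then fails at a typical individual solution.

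Section 2 contains the source conditions, the regularization method and the geometric facts behind the lower bounds. The theorems are stated and proved in Section 3.

## 2. Source conditions and regularization method

### 2.1. Stabilizers and the projected source condition

By a *stabilizer* we mean a proper lower semicontinuous function $\Phi:H\to(-\infty,+\infty]$ such that $\Phi-\frac12\|\cdot\|^2$ is convex. Let $\Psi(w)$ be the unique minimizer of $\Phi-\langle w,\cdot\rangle$. Then $u=\Psi(w)$ if and only if $w\in\partial\Phi(u)$, and

$$\|\Psi(w')-\Psi(w)\|^2\le\langle w'-w,\Psi(w')-\Psi(w)\rangle. \tag{2.1}$$

In particular, $\Psi$ is nonexpansive.

Our main case, called the *constrained case*, is $\Phi=\Omega$ on $U$ and $\Phi=+\infty$ outside $U$. Here $\Omega:H\to\mathbb R$ is differentiable and, for some $L\ge1$,

$$\langle\Omega'(u)-\Omega'(v),u-v\rangle\ge\|u-v\|^2,\qquad \|\Omega'(u)-\Omega'(v)\|\le L\|u-v\|. \tag{2.2}$$

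If $N_U(u)$ denotes the cone of outer normals to $U$ at $u$, then

$$u=\Psi(w)\iff u\in U\ \text{ and }\ w-\Omega'(u)\in N_U(u). \tag{2.3}$$

For $\Omega=\frac12\|\cdot\|^2$ we have $\Psi=\Pi_U$. The general form of (1.4) is therefore

$$u_*=\Psi(|A|^ph),\qquad\|h\|\le\rho. \tag{2.4}$$

Two solutions of (1.1) differ by an element of $\ker A$, which is orthogonal to $|A|^ph$. Hence a solution satisfying (2.4) is the unique minimizer of $\Omega$ among all solutions.

A *method* is an arbitrary map $\mathcal M(A_\eta,f_\delta,\eta,\delta)\in H$. It may depend on $U,\Omega,p,\rho$, and it need not be continuous or take values in $U$. The *optimal accuracy* is

$$\Delta_{p,\rho}(\delta,\eta)=\inf_{\mathcal M}\ \sup\|\mathcal M(A_\eta,f_\delta,\eta,\delta)-u_*\|. \tag{2.5}$$

The supremum runs over all problems (1.1) with $\|A\|\le1$ that have a solution $u_*$ satisfying (2.4) and $\|Au_*-f\|\le1$, and over all approximations (1.2).

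A *sublevel set* is a set $\{u\in H:\Omega(u)\le c\}$. We allow $c=+\infty$, so that $H$ is one of them.

**Lemma 2.1.** *Consider the constrained case.*

(a) *If $U$ is a sublevel set with more than one point, then (2.4) implies $\Omega'(u_*)=|A|^p\tilde h$ with $\|\tilde h\|\le\rho$.*

(b) *If $U$ has interior points and is not a sublevel set, then*

$$\Gamma=\{u\in\partial U:\ \Omega'(u)\notin N_U(u),\ -\Omega'(u)\notin N_U(u)\}$$

*is a nonempty, relatively open subset of $\partial U$.*

*Proof.* (a) Slater's condition holds, so every element of $N_U(u_*)$ has the form $\lambda\Omega'(u_*)$ with $\lambda\ge0$. By (2.3) we can take $\tilde h=h/(1+\lambda)$.

(b) The graph of $N_U$ is closed and $\Omega'$ is continuous, so $\Gamma$ is relatively open. Suppose that $\Gamma=\emptyset$.

The inclusion $-\Omega'(u)\in N_U(u)$ holds only at $u=\Psi(0)$. Plane sections through an interior point show that $\partial U$ has no isolated points. By closedness, $\Omega'(u)\in N_U(u)$ for all $u\in\partial U$. Hence, for $u,v\in\partial U$,

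$$\Omega(v)-\Omega(u)\le\langle\Omega'(u),v-u\rangle+\tfrac L2\|v-u\|^2\le\tfrac L2\|v-u\|^2 .$$

Exchanging $u$ and $v$, and summing over fine partitions, we see that $\Omega$ is constant on every rectifiable arc in $\partial U$.

Fix $a\in\operatorname{int}U$ and $u_0\in\partial U$, and put $c=\Omega(u_0)$. Let $Y$ be any plane through $a$ and $u_0$. The component of the relative boundary of $U\cap Y$ that contains $u_0$ is a convex curve on which $\Omega=c$. It is bounded because $\Omega$ is coercive. Every boundary component of an unbounded planar convex set is unbounded, so $U\cap Y$ is bounded and this curve is its whole boundary.

Thus each line through $a$ meets $U$ in a segment with $\Omega=c$ at both ends. By strict convexity, this segment is exactly the part of the line where $\Omega\le c$. So $U=\{\Omega\le c\}$, a contradiction. □

### 2.2. A method of arbitrary qualification

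We use the regularizing functions of [7], with their constant $\beta$ absorbed in $\alpha$. These are Borel functions $g_\alpha:[0,4]\to(0,\infty)$ such that

$$\max\{t,\alpha\}\le\frac1{g_\alpha(t)}\le t+\alpha,\qquad t^s(1-tg_\alpha(t))\le\gamma\alpha^s\quad(0\le s\le p_0). \tag{2.6}$$

The Tikhonov function $1/(t+\alpha)$ satisfies (2.6) with $p_0=1$. The function $(1-e^{-t/\alpha})/t$ satisfies it for every $p_0$.

Put $\psi_\alpha(t)=1/g_\alpha(t)-t$ and

$$G_\alpha(u)=A_\eta^*(A_\eta u-f_\delta)+L^{-2}\psi_\alpha(A_\eta^*A_\eta)\,\Omega'(u),$$

where $\|A_\eta\|\le2$. The approximate solution $u_\alpha\in U$ is defined by

$$\langle G_\alpha(u_\alpha),v-u_\alpha\rangle\ge0,\qquad\forall v\in U. \tag{2.7}$$

For $\Omega=\frac12\|\cdot\|^2$ and $L=1$ this is the method of [7]. In general the second term of $G_\alpha$ need not be monotone, but the factor $L^{-2}$ makes the sum monotone. Write $\|z\|_\alpha^2=\|A_\eta z\|^2+\alpha\|z\|^2$.

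**Lemma 2.2.** *For all $u,v\in H$,*

$$\langle G_\alpha(u)-G_\alpha(v),u-v\rangle\ge\frac1{2L^2}\|u-v\|_\alpha^2 .$$

*Consequently, (2.7) has exactly one solution.*

*Proof.* Let $z=u-v$ and $y=\Omega'(u)-\Omega'(v)$. By (2.6),

$$0\le\alpha-\psi_\alpha(t)\le\min\{t,\alpha\}\le\sqrt{\alpha t}.$$

Together with (2.2), this shows that the left-hand side of the asserted inequality is

$$\begin{aligned}&\|A_\eta z\|^2+L^{-2}\alpha\langle y,z\rangle-L^{-2}\big\langle y,(\alpha I-\psi_\alpha(A_\eta^*A_\eta))z\big\rangle\\ &\qquad\ge\|A_\eta z\|^2+L^{-2}\alpha\|z\|^2-L^{-1}\sqrt\alpha\,\|z\|\,\|A_\eta z\|\\ &\qquad\ge\tfrac12\big(\|A_\eta z\|^2+L^{-2}\alpha\|z\|^2\big).\end{aligned}$$

Since $G_\alpha$ is also Lipschitz, the map $u\mapsto\Pi_U(u-\tau G_\alpha(u))$ is a contraction for small $\tau>0$. Its fixed points are the solutions of (2.7). □

### 2.3. Thin families and ridges

The lower bounds come from pairs of nearby solutions whose sources are linearly independent and almost orthogonal to the difference of the solutions. We denote by $P_E$ the orthogonal projector onto a subspace $E$.

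Let $(w_t,w_t')$, $0<t<t_0$, be a bounded family of pairs in $H$, and put $z_t=\Psi(w_t')-\Psi(w_t)$. We call the family *thin* if the Gram determinant of $w_t,w_t'$ is bounded away from zero and

$$\|z_t\|\asymp t,\qquad \langle w_t,z_t\rangle=O(t^2),\qquad\langle w_t',z_t\rangle=O(t^2).$$

No continuity in $t$ is required. For a thin family, the plane $V_t=\operatorname{span}\{w_t,w_t'\}$ satisfies

$$\|P_{V_t}z_t\|=O(t^2). \tag{2.8}$$

A nonempty set $W\subseteq H$ is a *ridge* of $\Phi$ if the following holds. For every $w\in W$, every $\varepsilon>0$ and every finite-dimensional subspace $E$, there is a thin family with

$$\|w_t-w\|<\varepsilon,\quad\|w_t'-w\|<\varepsilon,\quad w_t'\in W,\quad\|P_Ez_t\|=O(t^2). \tag{2.9}$$

Unions and closures of ridges are ridges. To treat errors in the operator in the constrained case, we shall also need thin families with

$$\operatorname{dist}\big(w_t-w_t',\,N_U(\Psi(w_t'))\big)=O(t). \tag{2.10}$$

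**Lemma 2.3.** *In the constrained case, suppose that $U$ has interior points and is not a sublevel set. Then $\Omega'(\Gamma)$ is a ridge, and there is a thin family satisfying (2.10).*

*Proof.* Fix $u_0\in\Gamma$, $\varepsilon$ and $E$. By Edelstein's theorem [3], the points that have a nearest point in a given nonempty closed subset of a Hilbert space are dense. Choose $b\in\operatorname{int}U$ near $u_0$ that has a nearest point $u$ in $\partial U$. Since $\|u-u_0\|\le2\|b-u_0\|$, we may assume that $u\in\Gamma$ and $\|\Omega'(u)-\Omega'(u_0)\|<\varepsilon/4$.

Put $r=\|u-b\|$ and $n=(u-b)/r$. The closed ball with center $b$ and radius $r$ lies in $U$. A supporting hyperplane of $U$ at $u$ is tangent to this ball, so $n\in N_U(u)$. As $u\in\Gamma$, the vectors $n$ and $\Omega'(u)$ are linearly independent.

Take a unit vector $x$ orthogonal to $E$, $n$ and $\Omega'(u)$. For $0<t<r$, the point $u+tx-sn$ lies in the ball when $s=t^2/r$, and outside $U$ when $s<0$. Hence there are points

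$$u_t=u+tx-s_tn\in\partial U,\qquad 0\le s_t\le t^2/r,$$

and $u_t\in\Gamma$ for small $t$. Set

$$w_t=\Omega'(u)+\tfrac\varepsilon2n,\qquad w_t'=\Omega'(u_t).$$

By (2.3), $z_t=u_t-u=tx+O(t^2)$. Since $w_t'=\Omega'(u)+O(t)$, the family is thin for small $t$ and satisfies (2.9) with $w=\Omega'(u_0)$.

Finally, let $n_t\in N_U(u_t)$ be a unit vector. From $b+rn_t\in U$ and $\langle n,z_t\rangle\le0$ we get

$$\tfrac r2\|n_t-n\|^2=r(1-\langle n_t,n\rangle)\le\langle n_t,z_t\rangle\le\langle n_t-n,z_t\rangle .$$

Thus $n_t-n=O(t)$, and $w_t-w_t'=\frac\varepsilon2n_t+O(t)$. This is (2.10). □

When there are no interior points, a sequence of approximate normals takes the place of $n$.

**Lemma 2.4.** *Let $\Phi$ be a stabilizer whose domain has empty interior. There are unit vectors $n_k$ such that*

$$\Psi(w+sn_k)\to\Psi(w)\qquad\text{for all }w\in H,\ s>0,$$

*and one of the following holds:*

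(i) *$n_k=n$ for all $k$, and $\langle n,\cdot\rangle$ is constant on $\operatorname{dom}\Phi$;*

(ii) *$n_k\to0$ weakly.*

*Proof.* If the domain lies in a closed hyperplane, its unit normal $n$ satisfies $\Psi(w+sn)=\Psi(w)$, and (i) holds. Suppose that it does not.

Let $\bar u=\Psi(0)$ and $K_\lambda=\{\Phi\le\Phi(\bar u)+\lambda\}$. These sets are closed, convex and bounded, and

$$K_\lambda\subseteq\bar u+\lambda(K_1-\bar u),\qquad\lambda\ge1. \tag{2.11}$$

In particular, $K_1$ lies in no closed hyperplane.

Let $(a_j)_{j\ge1}$ be dense in $K_1$ and put $a=\sum_j2^{-j}a_j\in K_1$. Choose $b_k\notin K_1$ with $b_k\to a$, and unit vectors $n_k$ with $\sup_{K_1}\langle n_k,\cdot\rangle\le\langle n_k,b_k\rangle$. After passing to a subsequence, $n_k$ converges weakly to some $n$. Then $\langle n,a_j\rangle\le\langle n,a\rangle$ for all $j$, and the definition of $a$ forces equality. So $\langle n,\cdot\rangle$ is constant on $K_1$, whence $n=0$.

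It follows from (2.11) that $\limsup_k\sup_{K_\lambda}\langle n_k,\cdot\rangle\le0$ for every $\lambda\ge1$. For any $v\in H$,

$$\Phi(\Psi(v))\le\Phi(\bar u)+\langle v,\Psi(v)-\bar u\rangle\le\Phi(\bar u)+\|v\|^2 .$$

Hence all the points $\Psi(w+sn_k)$ lie in one $K_\lambda$, and (2.1) gives

$$\limsup_k\|\Psi(w+sn_k)-\Psi(w)\|^2\le s\limsup_k\big\langle n_k,\Psi(w+sn_k)-\Psi(w)\big\rangle\le0 .\qquad\square$$

**Lemma 2.5.** *Let $\Phi$ be a stabilizer whose domain has empty interior.*

(a) *Let $C$ be an infinite-dimensional convex set, and let $d:C\to H$ satisfy $d(v)\in\partial\Phi(v)$. If $d$ is Lipschitz on each finite-dimensional closed simplex in $C$, then $d(C)$ is a ridge.*

(b) *In the constrained case, if $U$ is not contained in a line, there is a thin family satisfying (2.10).*

*Proof.* (a) Fix $v_0\in C$, $\varepsilon$ and $E$. Take a simplex in $C$ of dimension $\dim E+2$ with vertex $v_0$. In its relative interior choose $v\ne\Psi(0)$ with $\|d(v)-d(v_0)\|<\varepsilon/4$. There is a unit vector $x$ parallel to the simplex and orthogonal to $E$ and $d(v)$.

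Let $n_k$ be as in Lemma 2.4. In both of its cases, $\langle n_k,x\rangle\to0$. For small $t$ put

$$w_t=d(v)+\tfrac\varepsilon2n_{k(t)},\qquad w_t'=d(v+tx),$$

where $k(t)\ge1/t$ is so large that $\|\Psi(w_t)-v\|\le t^2$ and $|\langle n_{k(t)},x\rangle|\le t$. Then $z_t=tx+O(t^2)$ and $w_t'=d(v)+O(t)$. This gives (2.9) and the required estimates of the inner products.

The Gram determinant is

$$\tfrac{\varepsilon^2}4\big(\|d(v)\|^2-\langle d(v),n_{k(t)}\rangle^2\big)+O(t).$$

Since $\Psi(d(v))=v\ne\Psi(0)$, we have $d(v)\ne0$, and in case (i) also $d(v)\notin\mathbb Rn$. So the determinant has a positive limit in both cases.

(b) Apply this construction with $C=U$, $d=\Omega'$ and $E=\{0\}$, for which a triangle suffices. Increase $k(t)$ so that also

$$u_t:=\Psi\big(\Omega'(v+tx)+\tfrac\varepsilon2n_{k(t)}\big)=v+tx+O(t^2),$$

and replace $w_t'$ by $\Omega'(u_t)$. This changes $w_t'$ and $z_t$ by $O(t^2)$, so the family remains thin. By (2.3),

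$$\nu_t:=\Omega'(v+tx)+\tfrac\varepsilon2n_{k(t)}-\Omega'(u_t)\in N_U(u_t).$$

Moreover, $w_t-w_t'-\nu_t=\Omega'(v)-\Omega'(v+tx)=O(t)$, which is (2.10). □

**Example 2.1.** Let $H=L^2((0,1)^m)$ and $\Phi=\frac12\|\cdot\|^2+\Theta$. In each of the following cases the domain has empty interior, and Lemma 2.5(a) applies.

(a) *Pointwise bounds.* Let $\Theta$ be the indicator function of $U=\{a\le u\le b\}$, where $-\infty<a<b\le+\infty$. Suppose that $w$ equals a constant from $(a,b)$ on some open ball. Let $C$ consist of the functions $\Pi_U(w)+v$, with $v$ supported in this ball and uniformly small, and put $d(\Pi_U(w)+v)=w+v$. Thus $w$ belongs to a ridge. Such $w$ are dense, so $H$ is a ridge.

(b) *Entropy.* Let $\Theta(u)=\int(u\ln u-u)$ for $u\ge0$, and $+\infty$ otherwise. Let $C$ consist of the bounded functions with a positive lower bound, and put $d(v)=v+\ln v$. Then $d(C)=L^\infty$, so $H$ is a ridge.

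(c) *Sobolev stabilizer.* Let $\Theta(u)=\frac12\|\nabla u\|^2$. Let $C$ be the space of cosine polynomials, and put $d(v)=v-\nabla^2v$. Then $d(C)=C$, so $H$ is a ridge.

(d) *Total variation.* Let $\Theta=\mathrm{TV}$. Let $C$ consist of the smooth nondecreasing functions of $x_1$ whose derivative vanishes outside $[\frac13,\frac23]$. Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on this interval. Then $\langle-\chi'(x_1),u\rangle\le\mathrm{TV}(u)$ for all $u$, with equality on $C$. We may therefore take $d(v)=v-\chi'(x_1)$, and $\Phi$ has a ridge.

## 3. Accuracy of the regularization methods

We begin with two auxiliary results. Part (a) of the first is the usual two-point argument; compare [4, Section 3.2].

**Lemma 3.1.** *In the constrained case, let $A$ be injective, $\|A\|\le1$ and $\overline{R(A)}\ne F$. Let $u\ne u'$ both have the form (2.4), and put $z=u'-u$. Then $\Delta_{p,\rho}(\delta,\eta)\ge\frac12\|z\|$ in each of the following cases:*

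(a) *$\delta\ge\|Az\|$;*

(b) *there is $\xi\in R(A)$ with*

$$A^*\xi-A^*Az\in N_U(u'),\qquad\|\xi\|\le c_0,\qquad\eta\ge C_0\|A^*\xi\| .$$

*The positive constants $c_0,C_0$ depend only on $\|\Psi(0)\|+\rho$.*

*Proof.* It suffices to find two problems admitted in (2.5), with solutions $u$ and $u'$, that have a common approximation. In case (a), take $(A,Au)$ and $(A,Au')$.

In case (b), choose a unit vector $y\perp R(A)$ and put $f=Au+\frac12y$. The problem $(A,f)$ has the solution $u$. Note that $\xi\ne0$, since otherwise the normal cone inclusion would give $\|Az\|^2\le0$.

Let $Y$ be the plane with orthonormal basis $\xi/\|\xi\|$, $y$. The coordinates of $P_Yf$ are $(a,\frac12)$, where $|a|\le\|u\|\le\|\Psi(0)\|+\rho$. For small $c_0$, the number

$$b=\big(\tfrac14-2a\|\xi\|-\|\xi\|^2\big)^{1/2}=\tfrac12+O(\|\xi\|)$$

is well defined. The vectors $(a,\frac12)$ and $(a+\|\xi\|,b)$ have the same length, which is at least $\frac12$. Let $Q$ be the rotation of $Y$ that takes the first to the second, extended by the identity on $Y^\perp$. Then

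$$\|Q-I\|\le C_0\|\xi\|,\qquad Qf=Au+\xi+by .$$

The operator $A'=Q^*A$ satisfies $|A'|=|A|$ and

$$\|A'-A\|\le\|Q-I\|\,\|P_YA\|=\|Q-I\|\,\frac{\|A^*\xi\|}{\|\xi\|}\le\eta .$$

The gradient of $\frac12\|A'v-f\|^2=\frac12\|Av-Qf\|^2$ at $v=u'$ is $A^*Az-A^*\xi\in-N_U(u')$. So $u'$ solves the problem $(A',f)$. Its residual is at most $\|Au-Qf\|=\|\xi+by\|\le1$ for small $c_0$. The pair $(A,f)$ approximates both problems. □

The second lemma concerns operators with prescribed singular values. Let $A_0$ be compact and injective, with singular values $\sigma_1\ge\sigma_2\ge\dots>0$ and left singular vectors $y_j$. Equip

$$\mathcal O(A_0)=\{A_0Q:\ Q\text{ is an orthogonal operator on }H\}$$

with the operator norm. Its elements are the operators $A_eu=\sum_j\sigma_j\langle u,e_j\rangle y_j$, where $e=(e_j)$ runs over the set $\mathcal B$ of orthonormal bases of $H$.

The set $\mathcal B$ is a $G_\delta$ subset of $H^{\mathbb N}$, hence a Polish space. Indeed, orthonormality is a closed condition, and completeness is expressed by Parseval's identity on a countable dense set. The map $e\mapsto A_e$ is a homeomorphism, because $\sigma_j\to0$ and $e_j=A_e^*y_j/\sigma_j$.

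Fix continuous functions $\varphi$ and $\omega$ such that

$$\varphi\text{ is strictly increasing on }[0,\infty),\quad\varphi(0)=0,\qquad \omega>0\text{ on }(0,\infty),\quad\omega(\delta)=o(\sqrt\delta)\ \ (\delta\to0). \tag{3.1}$$

For $h\in\ell^2$ put

$$S_eh=\sum_j\varphi(\sigma_j)h_je_j=\varphi(|A_e|)\sum_jh_je_j .$$

This is jointly continuous in $(e,h)$. Let $\mathcal G_k$ be the set of $(e,h)\in\mathcal B\times\ell^2$ for which there is $\tilde h$ such that $z=\Psi(S_eh)-\Psi(S_e\tilde h)$ satisfies

$$\|\tilde h-h\|<1/k,\qquad0<\|A_ez\|<1/k,\qquad\|z\|>k\,\omega(\|A_ez\|). \tag{3.2}$$

Each $\mathcal G_k$ is open.

**Lemma 3.2.** *Let $W$ be a closed ridge of a stabilizer $\Phi$, and let $X=\{(e,h):S_eh\in W\}$. Then $\mathcal G_k\cap X$ is dense in $X$ for every $k$.*

*Proof.* The points of $X$ with finitely supported $h$ are dense in $X$. To see this, keep $e_j,h_j$ for $j\le M$, and change the remaining basis vectors so that $\sum_{j>M}\varphi(\sigma_j)h_je_j$ is a multiple of the $(M+1)$st one. The single new coefficient has modulus at most $(\sum_{j>M}h_j^2)^{1/2}$. The resulting points lie in $X$ and tend to $(e,h)$ as $M\to\infty$.

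Now let $(e,h)\in X$ with $h_j=0$ for $j>N$, where $N$ may be taken as large as we wish, and let $0<\tau<1/(4k)$. Take a thin family satisfying (2.9) with

$$w=S_eh,\qquad E=\operatorname{span}\{e_1,\dots,e_N\},\qquad\varepsilon=\tau\varphi(\sigma_{N+2}).$$

Let $x_t$ be the unit vector in the direction of $z_t-P_{V_t}z_t$. By (2.8) and (2.9),

$$x_t\perp V_t,\qquad\|P_Ex_t\|=O(t),\qquad\operatorname{dist}(z_t,\mathbb Rx_t)=O(t^2).$$

For small $t$ we build a basis $e^t$ in three steps.

* Orthonormalize the vectors $e_j-\langle e_j,x_t\rangle x_t$, $j\le N$. This gives $e_1^t,\dots,e_N^t\perp x_t$ with $e_j^t\to e_j$.
* Add $e^t_{N+1},e^t_{N+2}\perp x_t$ so that the span of the first $N+2$ vectors contains $V_t$.
* Choose $M>N+2$ with $\sigma_M\le t$, put $e_M^t=x_t$, and complete the system to an orthonormal basis.

Then

$$0<\|A_{e^t}z_t\|\le\sigma_M\|z_t\|+\sigma_1\operatorname{dist}(z_t,\mathbb Rx_t)=O(t^2).$$

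Hence $\omega(\|A_{e^t}z_t\|)=o(t)$, whereas $\|z_t\|\asymp t$.

Write $w_t=S_{e^t}h_t$ and $w_t'=S_{e^t}h_t'$, with $h_t,h_t'$ supported in $\{1,\dots,N+2\}$. For small $t$,

$$\|h_t-h\|\le\frac{\|w_t-S_{e^t}h\|}{\varphi(\sigma_{N+2})}<2\tau ,$$

and the same holds for $h_t'$. Since $w_t'\in W$, we have $(e^t,h_t')\in X\cap\mathcal G_k$, with $\tilde h=h_t$ in (3.2). By taking $N$ large, and then $\tau$ and $t$ small, we place this point in any given neighborhood of $(e,h)$. □

We turn to the main results, starting with the upper bounds. Part (a) of the next theorem extends the estimate of [7, Theorem 3.1] to nonquadratic $\Omega$. Part (b) is essentially known [1, 7, 10] and is included for completeness.

**Theorem 3.1.** *Suppose that (1.2), (2.2) and (2.6) hold, $\|A\|\le1$ and $\eta\le1$. Let $u_*$ solve (1.1), let $u_\alpha$ solve (2.7), and put*

$$\kappa=\frac{\delta+\eta\|u_*\|}{\sqrt\alpha}+\frac{\eta\|Au_*-f\|}\alpha .$$

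(a) *If $1\le p\le2p_0-1$, then for every $h\in H$,*

$$\|u_\alpha-u_*\|\le C\Big(\kappa+\big(\alpha^{p/2}+\eta(1+|\ln\eta|)\big)\|h\|+\big\|\Omega'(u_*)-|A|^ph\big\|\Big).$$

(b) *If $g_\alpha(t)=1/(t+\alpha)$ and (2.4) holds with $p\ge1$, then*

$$\|u_\alpha-u_*\|\le C\big(\kappa+(\sqrt\alpha+\eta)\rho\big).$$

*Here $C$ depends only on $L,p,\gamma$, and $\eta|\ln\eta|$ is read as $0$ for $\eta=0$.*

*Proof.* Let $z=u_\alpha-u_*$ and $T=A_\eta^*A_\eta$. We have $\langle G_\alpha(u_\alpha),z\rangle\le0$ and $\langle A^*(Au_*-f),z\rangle\ge0$. Also,

$$A_\eta^*(A_\eta u_*-f_\delta)-A^*(Au_*-f)=A_\eta^*\big[(A_\eta-A)u_*+f-f_\delta\big]+(A_\eta-A)^*(Au_*-f).$$

Lemma 2.2 therefore gives

$$\frac{\|z\|_\alpha^2}{2L^2}\le\big\langle A^*(Au_*-f)-G_\alpha(u_*),z\big\rangle\le\sqrt\alpha\,\kappa\|z\|_\alpha-L^{-2}\big\langle\psi_\alpha(T)\Omega'(u_*),z\big\rangle. \tag{3.3}$$

(a) Write $\Omega'(u_*)=|A_\eta|^ph+\zeta$. By (2.6), $\psi_\alpha(t)\le(t+\alpha)(1-tg_\alpha(t))$, and so

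$$(t+\alpha)^{-1/2}\,t^{p/2}\,\psi_\alpha(t)\le2\gamma\alpha^{(p+1)/2}.$$

Since also $0\le\psi_\alpha\le\alpha$, we obtain

$$\big|\langle\psi_\alpha(T)\Omega'(u_*),z\rangle\big|\le\sqrt\alpha\,\big(2\gamma\alpha^{p/2}\|h\|+\|\zeta\|\big)\|z\|_\alpha .$$

Insert this in (3.3) and use $\sqrt\alpha\|z\|\le\|z\|_\alpha$. It remains to estimate $\zeta$ by the known inequality

$$\big\||A_\eta|^p-|A|^p\big\|\le c_p\,\eta(1+|\ln\eta|),\qquad p\ge1;$$

see [13, p. 93] or [7, Lemma 3.2(a)].

(b) Here $\psi_\alpha\equiv\alpha$. By (2.3),

$$-\alpha\langle\Omega'(u_*),z\rangle\le-\alpha\langle|A|^ph,z\rangle\le\alpha\rho\|Az\|\le\sqrt\alpha\,(\sqrt\alpha+\eta)\rho\|z\|_\alpha ,$$

and the assertion follows from (3.3). □

**Theorem 3.2.** *Let $\Omega$ satisfy (2.2), let $U$ be a closed convex set not contained in a line, and let $p\ge1$. Put*

$$q=\begin{cases}p,&\text{if }U\text{ is a sublevel set of }\Omega\ (\text{possibly }U=H),\\ 1,&\text{otherwise.}\end{cases}$$

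*There is $\rho_0$ such that, for each $\rho\ge\rho_0$,*

$$\Delta_{p,\rho}(\delta,\eta)\asymp\delta^{\frac q{q+1}}+\eta^{\frac q{q+2}}\qquad\text{as }(\delta,\eta)\to(0,0).$$

*This order is attained by (2.7) with $\alpha=\delta^{2/(q+1)}+\eta^{2/(q+2)}$, using $p_0\ge(p+1)/2$ in the first case and the Tikhonov function in the second. The lower bound remains true if only compact injective operators are admitted.*

*Proof.* Since $\|u_*\|\le\|\Psi(0)\|+\rho$, the upper bound follows from Lemma 2.1(a) and Theorem 3.1.

For the lower bound, fix a linear isometry $I_0:H\to F$ that is not onto. We use operators $A=I_0T^{1/2}$, so that $A^*A=T$. Each $T$ will be prescribed on a finite-dimensional invariant subspace. On the orthogonal complement it may be any positive, injective, compact operator of norm at most $1$.

*Sublevel sets.* The point $u=\Psi(0)$ is interior to $U$, and $\Omega'(u)=0$. Fix a unit vector $x$. For small $t$ put $u'=u+t^px$ and $w'=\Omega'(u')$, and let $T=t^2I$ on $\operatorname{span}\{x,w'\}$. Then $u'=\Psi(w')$ and $\|T^{-p/2}w'\|\le L$, so we can take $\rho_0=L$. With $z=u'-u$ and $\xi=Az$,

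$$\|z\|=t^p,\qquad\|Az\|=\|\xi\|=t^{p+1},\qquad\|A^*\xi\|=t^{p+2}.$$

Apply Lemma 3.1(a) with $t=\delta^{1/(p+1)}$ and Lemma 3.1(b) with $t=(\eta/C_0)^{1/(p+2)}$.

*Other sets.* By Lemma 2.3 or Lemma 2.5(b), there is a thin family satisfying (2.10). We omit the index $t$ and write

$$u=\Psi(w),\quad u'=\Psi(w'),\quad y=w'-w,\quad\zeta=t^{-2}P_Vz,\quad z^\perp=z-P_Vz .$$

The vectors $y,\zeta\in V$ are bounded, by thinness and (2.8). By (2.1),

$$\langle y,\zeta\rangle=t^{-2}\langle y,z\rangle\ge t^{-2}\|z\|^2\ge c>0 .$$

Define a symmetric operator $B$ on $V$ by

$$Bv=\frac{\langle y,v\rangle}{\langle y,\zeta\rangle}\,y+P_{V\cap\zeta^\perp}v .$$

It is positive definite, and $B\zeta=y$. After $V$ is identified with $\mathbb R^2$, the pairs $(y,\zeta)$ stay in a compact subset of $\{\langle y,\zeta\rangle>0\}$. Hence $c_1I\le B\le C_1I$ with positive constants independent of $t$.

By (2.10) there is $\nu\in N_U(u')$ with $y+\nu=O(t)$. Put

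$$T=C_1^{-1}B\ \text{ on }V,\qquad T=t^2I\ \text{ on }V'=\operatorname{span}\{z^\perp,\ \nu-P_V\nu\}.$$

The norms of $T^{-p/2}w$ and $T^{-p/2}w'$ are bounded by a number $\rho_0$ independent of $t$. Thus $u$ and $u'$ have the form (2.4) for $\rho\ge\rho_0$. Furthermore,

$$\|Az\|^2\le\|P_Vz\|^2+t^2\|z^\perp\|^2=O(t^4).$$

Since $\|z\|\asymp t$, Lemma 3.1(a), with $t$ a small multiple of $\delta^{1/2}$, gives a lower bound of order $\delta^{1/2}$.

Next, the vector

$$b=Tz+C_1^{-1}t^2\nu=C_1^{-1}t^2(y+\nu)+t^2z^\perp$$

lies in $V\oplus V'$ and has norm $O(t^3)$. The element $\xi=AT^{-1}b$ satisfies

$$\|\xi\|=\|T^{-1/2}b\|=O(t^2),\qquad A^*\xi=b,\qquad A^*\xi-A^*Az=C_1^{-1}t^2\nu\in N_U(u').$$

Lemma 3.1(b), with $t$ a small multiple of $\eta^{1/3}$, gives a lower bound of order $\eta^{1/3}$. □

Some lower bound on $\rho$ is needed. If $\Psi(0)$ is interior to $U$, small sources do not reach the boundary.

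In Theorem 3.2 the unfavorable operator depends on the noise level. We now fix the operator, assume that it is known exactly, and allow the method to depend on it. Put

$$\operatorname{err}_{\mathcal M}(u,\delta)=\sup_{\|f_\delta-Au\|\le\delta}\|\mathcal M(f_\delta,\delta)-u\|,$$

$$\Delta_{A,\varphi,\rho}(\delta)=\inf_{\mathcal M}\sup_{\|h\|\le\rho}\operatorname{err}_{\mathcal M}\big(\Psi(\varphi(|A|)h),\delta\big).$$

If $\varphi(s)=O(s)$, then (2.1) gives $\|u-u'\|^2\le C\|A(u-u')\|$ on this class of solutions. Hence $\Delta_{A,\varphi,\rho}(\delta)=O(\sqrt\delta)$ for every stabilizer.

**Theorem 3.3.** *Let $\Phi$ be a stabilizer, let $A_0$ be compact and injective, and let $\varphi,\omega$ satisfy (3.1).*

(a) *Suppose that $\Phi$ has a ridge. Then for each $A$ in a dense subset of $\mathcal O(A_0)$ there is $\rho$ such that*

$$\limsup_{\delta\to0}\frac{\Delta_{A,\varphi,\rho}(\delta)}{\omega(\delta)}=\infty .$$

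(b) *Suppose that $H$ is a ridge of $\Phi$. Then for each $A$ in a residual subset of $\mathcal O(A_0)$ and for every method $\mathcal M$, the set of $h\in H$ with*

$$\operatorname{err}_{\mathcal M}\big(\Psi(\varphi(|A|)h),\delta\big)=O(\omega(\delta))$$

*is meager.*

*Part* (a) *applies to all cases of Example 2.1, and part* (b) *to its cases* (a)–(c).

*Proof.* Put $\mathcal G=\bigcap_k\mathcal G_k$.

(a) Let $W$ be a closed ridge, and let $X$ be as in Lemma 3.2. The projection of $X$ to $\mathcal B$ is dense. Indeed, given $e_1,\dots,e_N$ and $w\in W$, we can choose $e_{N+1}$ so that $w\in\operatorname{span}\{e_1,\dots,e_{N+1}\}$.

The set $X$ is closed in a Polish space. By Lemma 3.2 and Baire's theorem, $\mathcal G\cap X$ is dense in $X$, so its projection to $\mathcal B$ is dense as well.

Let $(e,h)\in\mathcal G$ and $\rho=\|h\|+1$. For each $k$ take $z$ from (3.2) and put $\delta_k=\|A_ez\|<1/k$. The two solutions with difference $z$ have common data at the noise level $\delta_k$. Therefore

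$$\Delta_{A_e,\varphi,\rho}(\delta_k)\ge\tfrac12\|z\|>\tfrac k2\,\omega(\delta_k).$$

(b) Now $\mathcal G$ is residual in $\mathcal B\times\ell^2$. By the Kuratowski–Ulam theorem [8, Theorem 8.41], the section $\{h:(e,h)\in\mathcal G\}$ is residual for a residual set of $e$. Fix such an $e$ and a method $\mathcal M$. It suffices to show that each set

$$Z_k=\big\{h:\ \operatorname{err}_{\mathcal M}(\Psi(S_eh),\delta)\le\tfrac k2\omega(\delta)\ \text{ for }0<\delta<1/k\big\}$$

is nowhere dense.

Suppose that $Z_k$ is dense in an open ball. The ball contains some $h$ with $(e,h)\in\mathcal G$. Using $\mathcal G_l$ with a large $l\ge k$, we find a pair $h,\tilde h$ in the ball that satisfies (3.2). These inequalities are strict, so they also hold for some pair in $Z_k$. For this pair, common data at the level $\delta=\|A_ez\|$ give $\|z\|\le k\omega(\delta)$. This contradicts (3.2). □

With $\varphi(s)=e^{-1/s}$, one operator serves for all orders $p$ simultaneously. For the constrained case we obtain a characterization with no restriction on $U$.

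**Corollary 3.1.** *Let $\Omega$ satisfy (2.2), let $U$ be any nonempty closed convex set, and let $A_0$ be compact and injective. Let $\varphi(s)=s^p$ with $p>1$. The following are equivalent.*

(i) *For every $A\in\mathcal O(A_0)$ and every $\rho$, there is $\theta>\frac12$ with $\Delta_{A,\varphi,\rho}(\delta)=O(\delta^\theta)$.*

(ii) *For every bounded injective $A$ and every $\rho$, one has $\Delta_{A,\varphi,\rho}(\delta)=O(\delta^{p/(p+1)})$.*

(iii) *The set $U$ is finite-dimensional or is a sublevel set of $\Omega$.*

*For condition (1.4), statement* (iii) *means that $U$ is finite-dimensional, a ball centered at the origin, or $H$.*

*Proof.* Clearly (ii) implies (i).

Assume (iii). If $U$ is finite-dimensional, then $A$ is bounded below on the span of $U-U$, so any $u\in U$ with $\|Au-f_\delta\|\le\delta$ has error $O(\delta)$. For a sublevel set with more than one point, rescale $A$ and apply Lemma 2.1(a) and Theorem 3.1(a). This proves (ii).

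If (iii) fails, there is a ridge. It is given by Lemma 2.3 when $U$ has interior points, and by Lemma 2.5(a) with $C=U$ and $d=\Omega'$ otherwise. Theorem 3.3(a) with $\omega(\delta)=\sqrt\delta/\ln(2+1/\delta)$ then shows that (i) fails. □

**Remark 3.1.** The lower bounds do not exclude faster rates for particular pairs $(A,U)$. For example, if $U$ is the closed span of some singular vectors of $A$, then (1.4) implies (1.3). Corollary 3.1 shows that, for every set not listed in (iii), an exponent above $\frac12$ requires a hypothesis linking $A$ to $U$. Conditions on the singular values and on the order of the source cannot replace it.

The ridge hypothesis in Theorem 3.3 cannot be omitted either. For $\Phi=\frac12\|\cdot\|^2+\|\cdot\|_{\ell^1}$ on $\ell^2$, the map $\Psi$ is soft thresholding. It sends each compact set into a finite-dimensional subspace, so the accuracy is $O(\delta)$ for compact injective $A$; compare [6].
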